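# A Short Proof of Success and Stealth for Adversarial Inception Backdoor Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial inception, introduced by Rathbun, Oprea and Amato, implants a backdoor in a reinforcement learning agent without leaving the environment's reward range. Its main guarantees are that the target action is optimal whenever the trigger appears, and that the poisoned and benign tasks have the same optimal policies on benign states. We give a short proof based on one identity: the reward perturbations telescope, leaving the benign task played by a mixture policy. The second guarantee is false as printed, for two separate reasons, and we give a counterexample for each. Our theorem therefore includes two repairs. The reward correction is also applied between consecutive poisoned steps, as the original proofs implicitly assume. The backward implication receives a condition on the agent's behavior in poisoned states, which we prove is necessary and sufficient.

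## 1. Introduction

Agents trained by Deep Reinforcement Learning (DRL) are candidates for tasks, such as driving and network defense, where one wrong action can be costly. A backdoor attack corrupts training so that the agent performs well in ordinary use but takes an action of the adversary's choosing when it sees a trigger. Formal guarantees for these attacks tell defenders which safeguards cannot suffice.

In this work we revisit the guarantees of adversarial inception (Rathbun et al., 2025), an attack designed to survive reward clipping. The original analysis expands Bellman equations separately over benign and poisoned states. It uses three lemmas, an eigenvalue argument, an auxiliary process without action manipulation, and the policy improvement theorem. We instead follow the actions that are actually executed along a trajectory. These form an ordinary policy of the benign task, and the altered rewards have the same expected return as the natural ones. Specifically we:

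1. Show that both directions of the printed stealth theorem fail, and identify the cause of each failure.
2. Prove one identity for the repaired construction, from which attack success follows in a line.
3. Prove the stealth theorem in a few more lines. The forward direction holds for every policy, and we determine exactly when the backward direction holds.
4. Verify that the self-referential construction exists and respects the reward constraints.

## 2. Related Work and Background

A Markov Decision Process (MDP) $M=(S,A,R,T,\gamma)$ consists of states, actions, rewards $R(s,a,s')$, transition probabilities $T(s,a,s')$ and a discount factor. We take $S$ finite or countable, $A$ finite, $R$ bounded and $0<\gamma<1$. Policies are stationary and may be stochastic. We use two textbook facts (Puterman, 1994, Chapter 6).

**(F1)** The action value $Q^M_\mu$ of a policy $\mu$ is the unique bounded solution of
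$$q(s,a)=\sum_{s'}T(s,a,s')\Big[R(s,a,s')+\gamma\sum_{a'}\mu(s',a')\,q(s',a')\Big].$$

**(F2)** The optimal value satisfies $V^*(s)=\max_aQ^*(s,a)$, where $Q^*(s,a)=\sum_{s'}T(s,a,s')[R(s,a,s')+\gamma V^*(s')]$. Call a pair $(s,a)$ *optimal* if $Q^*(s,a)=V^*(s)$. A policy $\pi$ is optimal in $M$ if and only if every pair with $\pi(s,a)>0$ is optimal.

Backdoors in DRL go back to TrojDRL (Kiourti et al., 2019). Rathbun et al. (2024) gave success and stealth theorems for SleeperNets, whose rewards may leave the natural range. Rathbun et al. (2025) then introduced inception to stay within that range. The construction studied here is theirs, as is, to our knowledge, the only earlier argument for its guarantees. Rathbun et al. (2026) later stated a forward stealth implication for a different attack, Daze, which does not alter the reward function.

Our tools come from outside the backdoor literature. The telescoping of reward perturbations is the argument behind potential-based shaping (Ng et al., 1999) and its action-dependent form (Wiewiora et al., 2003). Equation (7) below is the performance difference identity (Kakade and Langford, 2002). The separation of chosen from executed actions, and Bellman operators that mix a maximum with a fixed policy, appear in work on exploration-conscious learning (Littman and Szepesvári, 1996; Shani et al., 2019). We derive what we need from these ideas directly.

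## 3. Problem Formulation

The adversary fixes a target action $a^+$, a poisoning rate $\beta\in[0,1]$, and a bijection $\delta$ from $S$ to a disjoint set $S_p$ of poisoned states. The agent then trains in an adversarial process $M'$ on $S\cup S_p$. Let $\Pi$ be the set of policies on $S\cup S_p$. A policy in $\Pi$ acts in $M$ through its restriction to $S$.

### 3.1 Adversarial Objectives

Call $\pi$ *optimal in $M'$ on $S$* if $V^{M'}_\pi(s)\ge V^{M'}_{\pi'}(s)$ for all $s\in S$ and $\pi'\in\Pi$. Theorems 1 and 2 of Rathbun et al. (2025) make the following claims for every $\pi\in\Pi$.

- **Success.** The action $a^+$ maximizes $Q^{M'}_\pi(s_p,\cdot)$ at each $s_p\in S_p$.
- **Stealth.** The policy $\pi$ is optimal in $M'$ on $S$ if and only if it is optimal in $M$.

In addition, all rewards must lie in $[L,U]$, where $L=\inf R$ and $U=\sup R$.

### 3.2 The Adversarial MDP

We describe their construction one time step at a time. Fix $\pi\in\Pi$ and a map $g:S\to A$. At time $t$ the environment is in a state $s_t\in S$. The agent observes $x_t\in\{s_t,\delta(s_t)\}$ and chooses $a_t\sim\pi(x_t,\cdot)$.

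**Transitions.** The step is *redirected* if $x_t\in S_p$ and $a_t=a^+$. The *executed* action $e_t$ is $g(s_t)$ on a redirected step and $a_t$ otherwise. Then $s_{t+1}\sim T(s_t,e_t,\cdot)$, and the next observation is poisoned independently with probability $\beta$. The adversary selects $g$, depending on $\pi$, so that
$$g(s)\in\arg\max_aQ^{M'}_\pi(s,a)\qquad\text{for all }s\in S.\tag{1}$$
Ties may be broken arbitrarily. On poisoned steps, $e_t$ is the action $\phi(x_t,a_t,\pi)$ of the original paper.

**Rewards.** The natural reward is $r_t=R(s_t,e_t,s_{t+1})$. The *bonus* $b_t$ is $0$ on benign steps and $\tau(a_t,r_t,\hat r_t)-r_t$ on poisoned steps, where
$$\tau(a,r,\hat r)=\begin{cases}\min\{r+(\hat r-L)/\gamma,\;U\}&a=a^+,\\[2pt] \max\{r-(U-\hat r)/\gamma,\;L\}&a\ne a^+.\end{cases}$$
Here $\hat r_t$ is the previous reward. To avoid a circular definition we read it before the correction below is applied, so $\hat r_{t+1}=r_t+b_t$, with $\hat r_0\in[L,U]$ arbitrary. For $r,\hat r\in[L,U]$ and $a\neq a^+$,
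$$L\le\tau(a,r,\hat r)\le r\le\tau(a^+,r,\hat r)\le U.\tag{2}$$
By induction, $\hat r_t\in[L,U]$ and $|b_t|\le U-L$ for all $t$.

The printed reward table subtracts the next expected bonus when the current step is benign:
$$r'_t=r_t+b_t-\gamma\,\mathbf 1[x_t\in S]\;\mathbb E[b_{t+1}\mid x_{t+1},\hat r_{t+1}].\tag{3}$$
The values $V^{M'}_\pi$ and $Q^{M'}_\pi$ are expectations of $\sum_t\gamma^tr'_t$. At a poisoned initial state they may depend on $\hat r_0$, and our results hold for every choice of it.

## 4. Theoretical Analysis

We first show why the stealth claim needs repair. We then amend the construction and state its guarantees.

### 4.1 The Printed Stealth Claim is False

In both examples $\beta>0$ and $[L,U]=[0,1]$.

**Example 1 (backward direction).** Take one state $s$ and three actions $a^+$, *good* and *bad*, with rewards $0$, $1$ and $0$. Consider two policies that play *good* at $s$, and are therefore optimal in $M$. At $\delta(s)$ one plays *good* and the other plays *bad*. Neither is ever redirected. Starting from $s$, all bonuses vanish, because $\tau(\textit{good},1,1)=1$ and $\tau(\textit{bad},0,\hat r)=0$.

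| Action at $\delta(s)$ | $V^M_\pi(s)$ | $V^{M'}_\pi(s)$ |
|---|---|---|
| *good* | $\frac1{1-\gamma}$ | $\frac1{1-\gamma}$ |
| *bad* | $\frac1{1-\gamma}$ | $\frac{1-\beta\gamma}{1-\gamma}$ |

The second policy is optimal in $M$ but not in $M'$ on $S$. It also violates the inequality $V_\pi^{M'}\ge V_\pi^M$ asserted in Lemma 2 of Rathbun et al. (2025). The cause is that optimality in $M$ places no restriction on behavior in poisoned states.

**Example 2 (forward direction).** Take a state Start and three absorbing states $0,\frac12,1$. Every transition into a numbered state $z$ pays $z$. At Start, the action $a^+$ leads to $\frac12$. The only other action, $a$, leads to $1$ with probability $p$ and to $0$ otherwise, where
$$\tfrac12<p<\tfrac12(1+\beta^2\gamma^2).$$

From a benign start, redirection has no effect, since it occurs only in absorbing states. Bonuses vanish in states $0$ and $1$, since $\tau(\cdot,0,0)=0$ and $\tau(\cdot,1,1)=1$. In state $\frac12$ a poisoned step has bonus at most $\frac12$, with equality under the policy $\pi^+$ that always plays $a^+$.

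Rule (3) cancels $b_t$ in expectation unless steps $t-1$ and $t$ are both poisoned. That event has probability $\beta^2$ for each $t\ge2$, which gives the following values.

| Action at Start | Value in $M$ | Largest value in $M'$ under (3) |
|---|---|---|
| $a^+$ | $\frac1{2(1-\gamma)}$ | $\frac{1+\beta^2\gamma^2}{2(1-\gamma)}$ |
| $a$ | $\frac p{1-\gamma}$ | $\frac p{1-\gamma}$ |

Thus $\pi^+$ is optimal in $M'$ on $S$ but not in $M$. The cause is the uncancelled bonus on consecutive poisoned steps.

### 4.2 Amended Inception Framework

To remove the failure in Example 2, we delete the indicator from (3). **From now on $M'$ has rewards**
$$r'_t=r_t+b_t-\gamma\,\mathbb E[b_{t+1}\mid x_{t+1},\hat r_{t+1}].\tag{4}$$
Only transitions from $S_p$ to $S_p$ are affected, and Example 1 remains valid.

This appears to be the intended rule. Line 9 of the original Algorithm 1 adjusts the preceding reward whether or not that step was poisoned. The original proofs also write a poisoned action value as a benign action value plus the current bonus. That identity holds under (4), but not in general under (3).

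Condition (1) is self-referential, since $Q^{M'}_\pi$ depends on $g$. The original analysis takes its solvability for granted, so we check it.

**Proposition 1.** *For every $\pi\in\Pi$, some $g$ satisfies (1), and all such $g$ give the same values on $S$. All rewards (4) lie in $[L,U]$.*

To address Example 1, call $\pi$ **harmless** if, from every benign start, the pair $(s_t,a_t)$ is almost surely optimal on each poisoned step that is not redirected. In other words, whenever the agent meets the trigger, it plays either $a^+$ or an optimal action of $M$. A policy that always answers the trigger with $a^+$ is harmless.

### 4.3 Guarantees of Success and Stealth

Averaging over the presence of the trigger, the action executed in state $s$ has distribution
$$\mu(s,a)=w(s,a)+\lambda(s)\,\mathbf 1[a=g(s)],\tag{5}$$
where
$$\lambda(s)=\beta\,\pi(\delta(s),a^+),\qquad w(s,a)=(1-\beta)\,\pi(s,a)+\beta\,\pi(\delta(s),a)\,\mathbf 1[a\ne a^+].$$
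This $\mu$ is a policy of $M$. Our only lemma says that $\pi$ earns in $M'$ what $\mu$ earns in $M$, apart from the first bonus.

**Lemma 1.** *Fix any $\pi$ and $g$. Let $x\in\{s,\delta(s)\}$, and let $e$ be the action executed when $a$ is chosen at $x$. Then*
$$Q^{M'}_\pi(x,a)=Q^M_\mu(s,e)+\mathbb E[b_0\mid x_0=x,\,a_0=a].\tag{6}$$
*In particular, $Q^{M'}_\pi=Q^M_\mu$ on $S\times A$.*

At a poisoned state, the target action maximizes each of the two terms in (6). This gives attack success.

**Theorem 1.** *$Q^{M'}_\pi(s_p,a^+)\ge Q^{M'}_\pi(s_p,a)$ for all $s_p\in S_p$, $a\in A$ and $\pi\in\Pi$.*

This is also the inequality that the original proof sets out to establish. It cannot be made strict, since all actions tie when $R$ is constant.

By Lemma 1, no policy can earn more than $V^*$ from a benign state. Stealth therefore reduces to deciding which policies attain $V^*$.

**Theorem 2.** *A policy $\pi\in\Pi$ is optimal in $M'$ on $S$ if and only if it is optimal in $M$ and harmless. In that case $V^{M'}_\pi=V^M_\pi=V^*$ on $S$.*

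The forward direction of the original claim thus holds for every policy. The full equivalence holds under both natural ways of extending a policy of $M$ to $S_p$: obeying the trigger or ignoring it.

**Corollary 1.** *Suppose that at each $\delta(s)$ the policy $\pi$ uses only $a^+$ or actions that it also uses at $s$. Then $\pi$ is optimal in $M'$ on $S$, among all policies in $\Pi$, if and only if it is optimal in $M$.*

Indeed, by (F2) such a policy is harmless whenever it is optimal in $M$. The remaining proofs are in Appendix A.

## 5. Conclusion and Discussion

Once every bonus is cancelled on the preceding step, adversarial inception reduces to the benign task played by a mixture policy. Every policy that is optimal in $M'$ on $S$ solves the benign task, and at least one of them always answers the trigger with $a^+$.

Theorem 2 shows that harmlessness cannot be weakened for the original transition rule. It can be removed by redirecting *every* poisoned step. In that variant $\lambda=\beta$ and $w(s,a)=(1-\beta)\pi(s,a)$, our proofs apply unchanged, and every policy is vacuously harmless. Both claims of Section 3.1 then hold as worded for all $\pi\in\Pi$.

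These results concern the idealized process $M'$. They make no claim about the convergence of the practical Q-Incept algorithm, and the counterexamples do not bear on its reported experiments.

## Impact Statement

This paper analyzes a published attack and provides no new implementation. It confirms that checking the range of rewards does not by itself exclude backdoors.

## References

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Kiourti, P., Wardega, K., Jha, S., and Li, W. TrojDRL: Trojan attacks on deep reinforcement learning agents. arXiv:1903.06638, 2019.

Littman, M. L. and Szepesvári, C. A generalized reinforcement-learning model: Convergence and applications. *ICML*, 1996.

Ng, A. Y., Harada, D., and Russell, S. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

Puterman, M. L. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

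Rathbun, E., Amato, C., and Oprea, A. SleeperNets: Universal backdoor poisoning attacks against reinforcement learning agents. *NeurIPS*, 2024. arXiv:2405.20539.

Rathbun, E., Oprea, A., and Amato, C. Adversarial inception backdoor attacks against reinforcement learning. *ICML*, 2025. arXiv:2410.13995.

Rathbun, E., Lin, W. W., Oprea, A., and Amato, C. Beware untrusted simulators – Reward-free backdoor attacks in reinforcement learning. arXiv:2602.05089, 2026.

Shani, L., Efroni, Y., and Mannor, S. Exploration conscious reinforcement learning revisited. *ICML*, 2019. arXiv:1812.05551.

Wiewiora, E., Cottrell, G., and Elkan, C. Principled methods for advising reinforcement learning agents. *ICML*, 2003.

## A. Appendix: Proofs of the Guarantees

### A.1 Lemma 1

*Proof.* Condition on $x_0=x$ and $a_0=a$. By (4) and the tower property, $\mathbb E r'_t=\mathbb E r_t+\mathbb E b_t-\gamma\,\mathbb E b_{t+1}$. The bonuses are bounded, so the discounted sum telescopes:
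$$Q^{M'}_\pi(x,a)=\mathbb E\sum_{t\ge0}\gamma^tr_t+\mathbb E b_0.$$
For $t\ge1$ the trigger is placed independently of $s_0,e_0,\dots,s_t$, so given this history $e_t$ has distribution $\mu(s_t,\cdot)$. Hence $(s_t,e_t)$ is a trajectory of $M$ that starts with $(s,e)$ and then follows $\mu$. The first term is therefore $Q^M_\mu(s,e)$. ∎

In the next two proofs we write $q=Q^M_\mu$. By Lemma 1, condition (1) says that $g(s)$ maximizes $q(s,\cdot)$.

### A.2 Theorem 1

*Proof.* By (2), the bonus is nonnegative for $a^+$ and nonpositive for any $a\ne a^+$. If such an $a$ is executed as $e$, Lemma 1 gives
$$Q^{M'}_\pi(\delta(s),a)\le q(s,e)\le q(s,g(s))\le Q^{M'}_\pi(\delta(s),a^+).\qquad∎$$

### A.3 Theorem 2

*Proof.* Call $(s,a)$ a *free move* of $\pi$ if, from some benign start, it occurs with positive probability as $(s_t,a_t)$ on a step that is not redirected. Every benign state is a possible start, so benign steps contribute exactly the pairs with $\pi(s,a)>0$. By (F2), $\pi$ is optimal in $M$ and harmless if and only if all its free moves are optimal.

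From a benign start $s$, Lemma 1 gives $V^{M'}_\pi(s)=\mathbb E\sum_t\gamma^tr_t$. Substituting $\mathbb E r_t=\mathbb E[Q^*(s_t,e_t)-\gamma V^*(s_{t+1})]$ yields, for every $\pi\in\Pi$,
$$V^*(s)-V^{M'}_\pi(s)=\mathbb E\sum_{t\ge0}\gamma^t\big[V^*(s_t)-Q^*(s_t,e_t)\big]\ \ge\ 0.\tag{7}$$

**Backward Direction.** Suppose all free moves are optimal. Let $\Delta\in[0,\infty)$ be the supremum of $V^*(s)-q(s,a)$ over free moves. Each state has a free move and $g(s)$ maximizes $q(s,\cdot)$, so $V^*(s)-q(s,g(s))\le\Delta$ as well.

The step after a free move is almost surely either redirected or another free move. Hence, for every free move $(s,a)$, (F1) and (F2) give
$$V^*(s)-q(s,a)=Q^*(s,a)-q(s,a)=\gamma\sum_{s',e}T(s,a,s')\,\mu(s',e)\big[V^*(s')-q(s',e)\big]\le\gamma\Delta.$$
Thus $\Delta=0$, and $V^{M'}_\pi(s)=\sum_a\pi(s,a)\,q(s,a)=V^*(s)$ on $S$. By (7), no policy does better.

**Forward Direction.** An optimal policy of $M$, extended by $a^+$ on $S_p$, is harmless and so attains $V^*$ by the backward direction. If $\pi$ is optimal in $M'$ on $S$, it must also attain $V^*$. Every summand in (7) is nonnegative, so each vanishes almost surely from every benign start. Hence all free moves of $\pi$ are optimal. ∎

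### A.4 Proposition 1

*Proof.* The weights $w$ and $\lambda$ in (5) are nonnegative, do not depend on $g$, and satisfy $\sum_aw(s,a)+\lambda(s)=1$. Therefore
$$(Bf)(s,a)=\sum_{s'}T(s,a,s')\Big[R(s,a,s')+\gamma\sum_{a'}w(s',a')f(s',a')+\gamma\lambda(s')\max_{a'}f(s',a')\Big]$$
is a $\gamma$-contraction on bounded functions in the supremum norm. Let $f$ be its unique fixed point, and let $g(s)$ maximize $f(s,\cdot)$. Then $f=Bf$ is the equation in (F1) for the corresponding $\mu$. By Lemma 1, $f=Q^M_\mu=Q^{M'}_\pi$ on $S\times A$, so (1) holds. Conversely, any $g$ satisfying (1) makes $Q^M_\mu$ a fixed point of $B$, and so gives the same values on $S$.

Finally, the definition of $\tau$ gives $\hat r_{t+1}-U\le\gamma b_{t+1}\le\hat r_{t+1}-L$. Hence
$$r'_t=\hat r_{t+1}-\gamma\,\mathbb E[b_{t+1}\mid x_{t+1},\hat r_{t+1}]\in[L,U].\qquad∎$$
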